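# A Short Proof of Linear Independence for Optimal Private Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**—Lin and Kifer proved that, on a finite input domain, a utility measure satisfying sufficiency, continuity, and quasi-convexity is maximized over any conic privacy definition by an algorithm whose matrix has linearly independent rows. We give a simpler, self-contained proof, made of one minimal choice and one limit. It removes the stage in which algorithms with countably many outputs are approximated by algorithms with finitely many, and so it needs only upper semicontinuity. When there are at least two inputs, a few more lines place the rows on the boundary of the privacy cone.

## 1 Introduction

A privacy-preserving algorithm may have infinitely many outputs even when it has only $n$ possible inputs. It is therefore not obvious that a most useful private algorithm exists, or that it has a finite description. Lin and Kifer [1, Theorem 4.4] settled both questions for conic privacy definitions and for utility measures satisfying three axioms. They showed that some optimal algorithm has linearly independent probability vectors, and hence at most $n$ outputs.

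Their proof has three stages. The first repeatedly eliminates linear dependencies from algorithms with finite range. The second extends this to countable ranges by approximation and compactness. The third uses compactness again to attain the optimum.

The goal of this paper is a simpler proof of the same theorem. The main observation is that elimination does not require a finite range. It can be applied to a finite set of outputs that carries almost all of the probability, while the other outputs are left as they are. A maximizing sequence treated in this way concentrates on $n$ outputs, so it already has a convergent subsequence, and the second stage disappears. We also replace the explicit constructions and the iteration in the first stage by a minimal choice.

The elimination move itself, rescaling vectors along a linear dependency, is not new. It is used in [1], and together with a choice of minimal support it is the classical proof of Carathéodory's theorem. Haapasalo, Heinosaari, and Pellonpää [2] decompose quantum measurements by splitting outputs and then making this move. They also record that linear independence is necessary for extremality when the outcome set is infinite. For local differential privacy with finite alphabets, Kairouz, Oh, and Viswanath [3] obtain the bound of $n$ outputs for convex utilities from the vertices of a polytope, and Nam, Park, and Lee [4] describe the most informative algorithms through the extreme rays of a cone. Our proof invokes none of these results.

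Sections 2 and 3 recall the setting of [1]. Section 4 proves the theorem and its refinement about the boundary of the privacy cone. Section 5 identifies the assumptions that the shorter proof no longer needs.

## 2 Notation and Terminology

Let $\mathbb{I}$ be a finite set of $n\ge 1$ possible inputs, and let $\vec 1\in\mathbb{R}^n$ be the all-ones vector.

A *sanitizing algorithm* $\mathfrak{M}$ is a randomized map from $\mathbb{I}$ to a countable set. The *row* of an output $\omega$ is the vector $\big(P(\mathfrak{M}(D)=\omega)\big)_{D\in\mathbb{I}}$. Thus an algorithm is a countable family of vectors in $\mathbb{R}^n_{\ge0}$ with sum $\vec 1$. Zero rows belong to outputs that never occur, and we add or drop them freely. The nonzero rows make up the *matrix form* of $\mathfrak{M}$.

Algorithms can be combined in three ways. Here $p\in[0,1]$.

**Operator 2.1** ($\mathcal{A}\circ\mathfrak{M}$). *Run $\mathfrak{M}$ and post-process its output with a possibly randomized algorithm $\mathcal{A}$.*

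**Operator 2.2** ($\mathfrak{M}_1\oplus_p\mathfrak{M}_2$). *Select $\mathfrak{M}_1$ with probability $p$ and $\mathfrak{M}_2$ otherwise. Report both the selection and the output of the selected algorithm.*

**Operator 2.3** ($p\,\mathfrak{M}_1+(1-p)\,\mathfrak{M}_2$). *Select in the same way, but report only the output. Each row of this* mixture *is the corresponding convex combination of rows of $\mathfrak{M}_1$ and $\mathfrak{M}_2$.*

A *privacy definition* $\mathfrak{Priv}$ is a set of sanitizing algorithms. A *utility measure* $\mu$ is a real-valued function on sanitizing algorithms. An algorithm in $\mathfrak{Priv}$ is *optimal* if it maximizes $\mu$ over $\mathfrak{Priv}$.

## 3 Conic Privacy Definitions

**Definition 3.1** (Privacy Cone [1]). *A* privacy cone *is a closed set $C\subseteq\mathbb{R}^n_{\ge0}$ such that $\vec 1\in C$ and $ax+by\in C$ for all $x,y\in C$ and $a,b\ge0$.*

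**Definition 3.2** (Conic Privacy Definition [1]). *$\mathfrak{Priv}$ is* conic*, with privacy cone $C$, if it consists of exactly those algorithms whose rows all lie in $C$.*

For example, $\epsilon$-differential privacy [5] is conic. Its cone is cut out by the inequalities $x_D\le e^\epsilon x_{D'}$ for neighboring inputs $D,D'$. A conic privacy definition is never empty, since it contains the algorithm whose only row is $\vec 1$.

## 4 Utility and Linear Independence

The theorem concerns utility measures with the following properties.

**Axiom 4.1** (Sufficiency [6]). *$\mu(\mathcal{A}\circ\mathfrak{M})\le\mu(\mathfrak{M})$ for all $\mathfrak{M}$ and all post-processing algorithms $\mathcal{A}$.*

**Axiom 4.2** (Continuity [6]). *$\mu$ is continuous in the metric*

$$d(\mathfrak{M}_1,\mathfrak{M}_2)=\max_{D\in\mathbb{I}}\sum_\omega\big|P(\mathfrak{M}_1(D)=\omega)-P(\mathfrak{M}_2(D)=\omega)\big|.$$

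**Axiom 4.3** (Quasi-convexity [7]). *$\mu(\mathfrak{M}_1\oplus_p\mathfrak{M}_2)\le\max\{\mu(\mathfrak{M}_1),\mu(\mathfrak{M}_2)\}$ for all $\mathfrak{M}_1,\mathfrak{M}_2$ and $p\in[0,1]$.*

Renaming outputs is a reversible post-processing, so by Axiom 4.1 it does not change utility. Forgetting the selection in Operator 2.2 is also a post-processing, so Axioms 4.1 and 4.3 give

$$\mu\big(p\,\mathfrak{M}_1+(1-p)\,\mathfrak{M}_2\big)\le\max\{\mu(\mathfrak{M}_1),\mu(\mathfrak{M}_2)\}.\tag{1}$$

**Theorem 4.4** (Lin and Kifer [1]). *Suppose that $\mathbb{I}$ is finite, $\mathfrak{Priv}$ is conic, and $\mu$ satisfies Axioms 4.1–4.3. Then there is an optimal algorithm whose matrix form has linearly independent rows.*

*Proof:* Let $C$ be the privacy cone.

**Step 1 (Pruning).** *Given any algorithm $\mathfrak{M}$ and any finite set $S$ of outputs, we can multiply the rows indexed by $S$ by nonnegative scalars, leaving all other rows unchanged, to obtain an algorithm of utility at least $\mu(\mathfrak{M})$ whose nonzero rows in $S$ are linearly independent.*

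Consider all algorithms of utility at least $\mu(\mathfrak{M})$ that arise from such a rescaling; $\mathfrak{M}$ is one of them. Choose one, $\mathfrak{N}$, with the fewest nonzero rows in $S$, and call these rows $r_1,\dots,r_m$.

Suppose that $\sum_i c_ir_i=0$ with $c\ne0$. The $r_i$ are nonnegative and nonzero, so $c$ has entries of both signs. Hence

$$J=\{t\in\mathbb{R}:1+tc_i\ge0\text{ for all }i\}$$

is a compact interval containing $0$. For $t\in J$, replacing each $r_i$ by $(1+tc_i)r_i$ preserves the sum of the rows and so gives an algorithm $\mathfrak{N}_t$. Its rows are affine in $t$, so $\mathfrak{N}=\mathfrak{N}_0$ is a mixture of the algorithms at the two endpoints of $J$. By (1), one of these has utility at least $\mu(\mathfrak{N})$. But at an endpoint some factor $1+tc_i$ vanishes, which contradicts the choice of $\mathfrak{N}$.

We call the passage from $\mathfrak{M}$ to $\mathfrak{N}$ *pruning on $S$*. It only rescales rows, so it preserves membership in $\mathfrak{Priv}$.

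**Step 2 (One limit).** Let $u=\sup_{\mathfrak{Priv}}\mu$, possibly $+\infty$, and choose $\mathfrak{M}_k\in\mathfrak{Priv}$ with $\mu(\mathfrak{M}_k)\to u$. Since $\mathbb{I}$ is finite, there is a finite set $S_k$ such that, on every input, the output of $\mathfrak{M}_k$ lies outside $S_k$ with probability at most $1/k$.

Prune $\mathfrak{M}_k$ on $S_k$. All of these properties persist, and now at most $n$ outputs in $S_k$ have nonzero rows. Rename these outputs with labels from $\{1,\dots,n\}$, and rename the outputs outside $S_k$ with integers greater than $n$. The first $n$ rows of $\mathfrak{M}_k$, some of which may be zero, then satisfy

$$(1-1/k)\,\vec 1\;\le\;r^{(k)}_1+\dots+r^{(k)}_n\;\le\;\vec 1$$

in every coordinate. They lie in the compact set $C\cap[0,1]^n$, so along a subsequence they converge to vectors $r_1,\dots,r_n\in C$ with sum $\vec 1$. These vectors are the rows of an algorithm $\mathfrak{M}\in\mathfrak{Priv}$, and along the subsequence

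$$d(\mathfrak{M}_k,\mathfrak{M})\le\sum_{i=1}^n\big\|r_i^{(k)}-r_i\big\|_\infty+\frac1k\longrightarrow0.$$

By Axiom 4.2, $\mu(\mathfrak{M})\ge u$, so $\mathfrak{M}$ is optimal. Pruning it on $\{1,\dots,n\}$ makes its nonzero rows linearly independent. □

Pruning also gives the refinement in [1, Theorem 4.5]. As in [1], we split rows into boundary vectors. Two pieces per row suffice, and no further limit is involved.

**Theorem 4.5** (Lin and Kifer [1]). *Under the hypotheses of Theorem 4.4, suppose that $n\ge2$. Then there is an optimal algorithm whose matrix form has linearly independent rows, all on the boundary $\partial C$ of the privacy cone in $\mathbb{R}^n$.*

*Proof:* Take the algorithm given by Theorem 4.4, and let $r$ be one of its rows. Since $C$ is closed, convex, and contained in $\mathbb{R}^n_{\ge0}$, the line through $r$ with direction $(1,-1,0,\dots,0)$ meets $C$ in a compact segment, possibly a single point. Its endpoints $x,y$ lie in $\partial C$, and $r=px+(1-p)y$ for some $p\in[0,1]$.

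Replace each row $r$ by its two pieces $px$ and $(1-p)y$. The new algorithm lies in $\mathfrak{Priv}$ and has finite range. It is optimal by Axiom 4.1, because merging each pair of outputs recovers the old algorithm. Prune it on its whole range. The surviving rows are linearly independent positive multiples of boundary vectors. They lie in $\partial C$, because multiplication by a positive scalar is a homeomorphism of $\mathbb{R}^n$ that maps $C$ onto itself. □

The condition $n\ge2$ is not stated in [1], but it is necessary. For $n=1$ we have $C=[0,\infty)$ and $\partial C=\{0\}$, so boundary rows cannot sum to $1$.

## 5 Utility and Semicontinuity

The proof of Theorem 4.4 uses Axiom 4.2 once, and only in the form

$$\mu(\mathfrak{M})\ge\limsup_k\mu(\mathfrak{M}_k)\qquad\text{whenever }d(\mathfrak{M}_k,\mathfrak{M})\to0.$$

Theorems 4.4 and 4.5 therefore remain true with upper semicontinuity in place of continuity. The proof of Theorem 4.4 also never uses closure of $C$ under addition.

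Both unused assumptions serve the approximation stage that we removed. The natural way to give an algorithm a finite range is to merge its unlikely outputs. Closure under addition is then used to keep the result private, and lower semicontinuity to keep it nearly as useful.

Without lower semicontinuity, such a reduction can fail. Take $n=2$ and $C=\mathbb{R}^2_{\ge0}$. Let $\nu(\mathfrak{M})$ be the sum of the Euclidean norms of the rows of $\mathfrak{M}$, a measure considered in [1]. By the triangle inequality, $\nu$ satisfies Axioms 4.1 and 4.2. Moreover,

$$\nu(\mathfrak{M}_1\oplus_p\mathfrak{M}_2)=p\,\nu(\mathfrak{M}_1)+(1-p)\,\nu(\mathfrak{M}_2).$$

Let $\mathfrak{M}_0$ have rows $(2^{-i},\,2\cdot3^{-i})$ for $i\ge1$. Define $\mu(\mathfrak{M})=1$ if $\nu(\mathfrak{M})\ge\nu(\mathfrak{M}_0)$, and $\mu(\mathfrak{M})=0$ otherwise. Then $\mu$ is upper semicontinuous and satisfies Axioms 4.1 and 4.3, so the proof in Section 4 applies to it.

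However, no two rows of $\mathfrak{M}_0$ are proportional, and any post-processing with finite range sends positive parts of two of them to the same output. The triangle inequality is then strict, so $\nu$ decreases. Thus $\mu(\mathfrak{M}_0)=1$, while every post-processing of $\mathfrak{M}_0$ with finite range has utility $0$. Pruning avoids this loss because it never alters the unlikely outputs.
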